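# Matrix Hoeffding and Bernstein Bounds from a Nearly Logarithmic Seed

Claude

*Autonomous unpublished manuscript*

**Abstract**

Matrix Chernoff bounds for expander walks were introduced to derandomize matrix concentration. However, a walk of length $n$ still uses $\Omega(n)$ random bits, and bounded independence uses about $\log n\cdot\log d$ bits in dimension $d$. We construct an explicit generator that outputs $n$ symbols of $m$ bits each from a seed of length $m+O(L\log^2L)$, where $L=\log(nd/\delta)$. Its output satisfies the matrix Hoeffding, matrix Bernstein, and Rademacher series inequalities for sums of bounded centered Hermitian functions of the individual symbols. The prefactor, exponent, and variance parameter are those of the independent case, and the only loss is an additive $\delta$ in the probability. For $n\ge2\log(d/\delta)$, the seed length is optimal up to a factor $O(\log^2L)$.

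## 1 Introduction

The inequalities of Ahlswede and Winter [AW02] and Tropp [Tro12] control the largest eigenvalue of $\sum_{j=1}^nF_j(x_j)$ for Hermitian-valued functions $F_j$ and independent samples $x_j\in\{0,1\}^m$. Drawing these samples costs $nm$ random bits. Wigderson and Xiao asked how far this cost can be reduced by a sampler that does not see the functions [WX05, WX08]. When the functions are known in advance, deterministic algorithms are available [WX08, WLZ26].

One approach takes the samples along an expander walk. Garg, Lee, Song, and Srivastava proved a matrix Chernoff bound in this setting [GLSS18], building on the multivariate Golden–Thompson inequality of Sutter, Berta, and Tomamichel [SBT17]. Neeman, Shi, and Ward treated general Markov chains [NSW24], and Song obtained the sharp Hoeffding exponent and variance coefficient [Son26]. A walk uses fresh randomness at every step, so its seed length is linear in $n$.

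A second approach uses bounded independence. The moment method needs independence of order $\log(d/\delta)$, and hence about $\log n\cdot\log(d/\delta)$ bits. Doron, Murtagh, Vadhan, and Zuckerman studied this tradeoff for graph sparsification and proved lower bounds on the independence required [DMVZ20]. Xun and Zuckerman constructed matrix samplers with nearly optimal randomness and $O((\epsilon^{-2}\log(d/\delta))^{1+\alpha})$ samples for any fixed $\alpha>0$ [XZ25]. Cheng and Wu related matrix samplers to quantum-proof extractors and gave almost optimal constructions [CW26]. The guarantee of a sampler depends on a uniform bound for the summands and does not use their variance.

In the scalar case, Gopalan, Kane, and Meka derandomized the Chernoff–Hoeffding bound with a nearly logarithmic seed [GKM15]. Their proof writes the characteristic function of the sum as a product of bounded factors, which it regroups by hashing. For matrices, the exponential does not factor. The substitute given by [SBT17] has factors that neither commute nor contract.

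### 1.1 Our Results

We show that a nearly logarithmic seed also suffices for matrices, with no loss in the constants. Throughout, $0<\delta\le1/16$ and $L:=\lceil\log_2(nd/\delta)\rceil$. Expectations of functions on $\{0,1\}^m$ refer to the uniform distribution.

**Theorem 1.1** (Derandomized matrix Hoeffding and Bernstein bounds, informal version of Theorem 4.2)**.** *There is an explicit generator with seed length $m+O(L\log^2L)$ whose output $x_1,\ldots,x_n\in\{0,1\}^m$ has the following property. Let $F_1,\ldots,F_n$ be centered $d\times d$ Hermitian-valued functions, and let $t\ge0$. If $\|F_j\|\le\mathcal M$ and $\|\sum_j\mathbb E[F_j^2]\|\le v$, then*

$$\Pr[\lambda_{\max}(\sum_{j=1}^nF_j(x_j))\ge t]\le d\exp(-\frac{t^2/2}{v+\mathcal Mt/3})+\delta.$$

*If $a_jI\preceq F_j\preceq b_jI$, then the same probability is at most $d\exp(-2t^2/\sum_j(b_j-a_j)^2)+\delta$.*

The generator depends only on $n,m,d,\delta$. Both bounds follow from a derandomization of Tropp's master tail bound [Tro12, Theorem 3.6].

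**Theorem 1.2** (Derandomized master bound, informal version of Theorem 4.1)**.** *There is an explicit generator with seed length $m+O(L\log^2L)$ with the following property. Let $H_j$ be centered $d\times d$ Hermitian-valued functions such that $\|H_j\|$ and $\|\sum_j(\mathbb E[H_j^2]+\log\mathbb E[e^{H_j}])\|$ are at most $L^{10}$. Then, for every $t\ge0$,*

$$\Pr[\lambda_{\max}(\sum_{j=1}^nH_j(x_j))\ge t]\le e^{-t}\,\mathrm{tr}[\exp(\sum_{j=1}^n\log\mathbb E[e^{H_j}])]+\delta.$$

**Corollary 1.3** (Matrix sampler, informal version of Corollary 4.3)**.** *The mean of any $d\times d$ matrix-valued function on $\{0,1\}^m$ of norm at most one can be estimated within $\epsilon\le1$, with failure probability $\delta$, by averaging $\lceil(2+4\epsilon/3)\epsilon^{-2}\log(4d/\delta)\rceil$ samples generated from $m+\widetilde O(\log(d/(\epsilon\delta)))$ random bits.*

**Remark 1.4** (Comparison with [Son26] and [GKM15])**.** Suppose that $d$, $1/\delta$, and $2^m$ are polynomial in $n$. Expander walks then use $\Theta(n)$ bits, bounded independence uses $\Theta(\log^2n)$ bits, and Theorem 1.1 uses $O(\log n(\log\log n)^2)$ bits. This equals the seed length of [GKM15] for $d=1$. Our bounds contain neither the factor $(1+\lambda)/(1-\lambda)$ nor the larger variance parameter $\sum_j\|\mathbb E[F_j^2]\|$ of [Son26]. On the other hand, [Son26] applies to a prescribed Markov chain, whereas we design the sample distribution. We do not know whether the factor $\log^2L$ can be removed.

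The proof has two parts. The first is a robust trace inequality, which detects a large eigenvalue of a sum using only products of *unitary* matrices. It is valid for every ordering of the summands, so the generator is free to choose the order.

The second part fools these products in an order of the generator's choosing. The alternation of alphabet reduction and length reduction is taken from [GKM15], which builds on [KMN11, GMR+12, CRSW13]. Stopping an expansion at its $k$-th nontrivial factor is an idea of Forbes and Kelley [FK18]. The new difficulty is that merging noncommuting factors can greatly increase their variance. We control this by damping the factors and then removing the damping by polynomial extrapolation.

**Roadmap.** Section 2 collects definitions and standard tools. Section 3 proves the robust trace inequality. Section 4 derives the tail bounds and a lower bound on the seed length. Section 5 constructs the generator, using two product estimates that are proved in Section 6.

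## 2 Preliminaries

We write $\|\cdot\|$ for the operator or Euclidean norm, $\|\cdot\|_2$ for the Frobenius norm, and $\mathbb H_d$ for the $d\times d$ Hermitian matrices. A contraction is a matrix of norm at most one. For $A\succeq0$, let $\|u\|_A^2:=u^*Au$. Products run from left to right in increasing order of the index. We put $\Sigma_m:=\{0,1\}^m$ and $i:=\sqrt{-1}$, and $\log$ is the natural logarithm. A generator is *explicit* if each output symbol is computable from the seed and its index in time polynomial in $m$ and $L$.

We use three known tools.

**Lemma 2.1** ([Vad12], [GG81], and [BE95], respectively)**.**

*(a) A random function $\Sigma_a\to\Sigma_b$ with $k$-wise independent uniform values can be sampled with $k\max\{a,b\}$ bits and evaluated in polynomial time.*

*(b) For even $a$ and $0<\lambda\le1/2$, there is a regular graph on $\Sigma_a$ whose transition operator has norm at most $\lambda$ on mean-zero functions in $L^2$. Its neighbor function $\Gamma:\Sigma_a\times\Sigma_b\to\Sigma_a$ is computable in polynomial time, where $b=O(\log(1/\lambda))$ is even.*

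*(c) A complex polynomial $f$ of degree at most $k$ satisfies $\max_{[0,1]}|f'|\le2k^2\max_{[0,1]}|f|$.*

**Definition 2.2** (Domination and mass)**.** *A matrix $Q$ is dominated by $A\succeq0$ if $|u^*(Q-I)u|\le\|u\|_A^2$ for all $u$. A program of length $n$ and dimension $D$ over $\Sigma_m$ is a sequence of functions $U_1,\ldots,U_n$ from $\Sigma_m$ to the $D\times D$ contractions. Write $\widehat U_j:=\mathbb E[U_j]$. The program has mass at most $V$ if each $\widehat U_j$ is dominated by some $A_j$, with $\|\sum_jA_j\|\le V$.*

**Definition 2.3** (Ordered generator)**.** *An ordered generator maps a uniform seed to a pair $(x,\pi)$, where $x\in\Sigma_m^n$ and $\pi$ is a permutation of $[n]$. It $\epsilon$-fools mass $V$ in dimension $D$ if every program of dimension $D$ and mass at most $V$ satisfies*

$$\|\mathbb E[\prod_{j=1}^nU_{\pi(j)}(x_{\pi(j)})]-\mathbb E[\prod_{j=1}^n\widehat U_{\pi(j)}]\|\le\epsilon.$$

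**Lemma 2.4** (Properties of domination)**.** *Let $Q$ be a contraction dominated by $A$.*

*(a) We have $|u^*(Q-I)w|\le2\|u\|_A\|w\|_A$ for all $u,w$.*

*(b) If $M$ is a random contraction with mean $Q$ and $Z:=M-I$, then $\mathbb E[Z^*Z]\preceq2A$ and $\mathbb E[ZZ^*]\preceq2A$. This includes the case $M=Q$.*

*(c) The matrix $Q$ is dominated by $3\min\{A,I\}$, where the minimum is taken by functional calculus.*

*(d) If $Q'$ is a contraction dominated by $A'$, then $QQ'$ is dominated by $2(A+A')$.*

*Proof.* Polarization gives $|u^*(Q-I)w|\le\|u\|_A^2+\|w\|_A^2$, and rescaling $u$ and $w$ gives (a). For (b), both $Z^*Z$ and $ZZ^*$ are at most $2I-M-M^*$, whose mean is at most $2A$.

For (c), write $u=u_1+u_2$ according to the spectral subspaces $A\le1$ and $A>1$. Applying (b) to the cross terms gives

$$|u^*(Q-I)u|\le\|u_1\|_A^2+2\sqrt2\|u_1\|_A\|u_2\|+2\|u_2\|^2\le3(\|u_1\|_A^2+\|u_2\|^2).$$

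For (d), write $QQ'-I=(Q-I)+(Q'-I)+(Q-I)(Q'-I)$ and apply (b) and Cauchy–Schwarz to the last term. □

## 3 Robust trace inequality

Let $X_1,\ldots,X_N\in\mathbb H_d$, let $X:=\sum_jX_j$, and let $\tau\ge\sum_j\|X_j\|$. The spectral theorem gives a finite expansion

$$W(z):=\prod_{j=1}^Ne^{zX_j}=\sum_\alpha e^{z\alpha}N_\alpha,$$

with real exponents $\alpha$ and matrix coefficients $N_\alpha$. Define

$$\ell(s):=\frac1{1+e^s},\qquad\Psi(s):=\sum_\alpha\ell(s-\alpha)N_\alpha.$$

The next lemma relates $\Psi$ to the product used in the Laplace method, to the unitary products $W(i\xi)$, and to $\lambda_{\max}(X)$.

**Lemma 3.1** (Robust trace inequality)**.** *Let $0\le t\le R$ and $B\ge1$.*

*(a) We have $\|\Psi(s)\|\le\frac12e^{(\tau-s)/2}$ and*

$$\int_{\mathbb R}e^s\|\Psi(s)\|_2^2\,\mathrm ds=\int_{\mathbb R}\frac{\pi}{2\cosh^2(\pi\xi)}\|W(\tfrac12+i\xi)\|_2^2\,\mathrm d\xi.$$

*The weight on the right is a probability density.*

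*(b) For $s\le R$, there is a scalar function $\phi_s$, independent of the $X_j$, such that $|\phi_s(\xi)|\le(R-s)e^{-2|\xi|}$ and*

$$\Psi(s)-\Psi(R)=\int_{\mathbb R}\phi_s(\xi)W(i\xi)\,\mathrm d\xi.$$

*(c) We have*

$$1+\lambda_{\max}(X)-t\le\int_{-\infty}^R\min\{e^{s-t},B\}\|\Psi(s)\|_2^2\,\mathrm ds+\frac RB+2e^{(\tau-R)/2}.$$

*Proof.* We use the classical Fourier integrals

$$e^{s/2}\ell(s)=\int_{\mathbb R}\frac{e^{-i\xi s}}{2\cosh(\pi\xi)}\,\mathrm d\xi,\qquad-\ell'(s)=\int_{\mathbb R}\frac{\xi e^{-i\xi s}}{2\sinh(\pi\xi)}\,\mathrm d\xi.$$

The first gives

$$e^{s/2}\Psi(s)=\int_{\mathbb R}\frac{e^{-i\xi s}}{2\cosh(\pi\xi)}W(\tfrac12+i\xi)\,\mathrm d\xi.$$

Part (a) follows from $\|W(\frac12+i\xi)\|\le e^{\tau/2}$ and Plancherel's theorem. The second integral gives (b) with

$$\phi_s(\xi):=\frac{\xi}{2\sinh(\pi\xi)}\int_s^Re^{-i\xi y}\,\mathrm dy,$$

because $2e^{-2\xi}\sinh(\pi\xi)\ge e^{(\pi-2)\xi}-1\ge\xi$ for $\xi\ge0$.

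For (c), we prove two identities. Since $\sum_\alpha N_\alpha=W(0)=I$ and $\sum_\alpha\alpha N_\alpha=W'(0)=X$,

$$\int_{\mathbb R}(\Psi(s)-\ell(s-t)I)\,\mathrm ds=\sum_\alpha(\alpha-t)N_\alpha=X-tI.\tag{1}$$

Next, put $\varphi(a):=\int_{\mathbb R}\ell(s)(1-\ell(s-a))\,\mathrm ds$, so that $\varphi(0)=1$. The identity $W(i\xi)^*W(i\xi)=I$ holds for all real $\xi$. Hence $\sum_{\beta-\alpha=a}N_\alpha^*N_\beta$ equals $I$ for $a=0$ and vanishes otherwise. Therefore

$$\int_{\mathbb R}\Psi(s)^*(I-\Psi(s))\,\mathrm ds=\sum_{\alpha,\beta}\varphi(\beta-\alpha)N_\alpha^*N_\beta=I.\tag{2}$$

Add Eq. (1) and Eq. (2), and evaluate at a unit top eigenvector $u$ of $X$. This gives

$$1+\lambda_{\max}(X)-t=\int_{\mathbb R}(2\,\mathrm{Re}[u^*\Psi(s)u]-\|\Psi(s)u\|^2-\ell(s-t))\,\mathrm ds.$$

For $s\le R$, set $w:=\min\{e^{s-t},B\}$. Since $2y\le(1+w)y^2+1/(1+w)$ for real $y$, the integrand is at most

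$$w\|\Psi(s)\|_2^2+\frac1{1+w}-\ell(s-t).$$

The last two terms cancel unless $e^{s-t}>B$. In that case $s\in[0,R]$, and their sum is at most $1/B$. For $s>R$, the integrand is at most $2\|\Psi(s)\|\le e^{(\tau-s)/2}$. Integration proves (c). □

Without the cutoffs $B$ and $R$, parts (a) and (c) recover the largest-eigenvalue form of the trace inequality used in [Son26, Lemma 3.1], which is a consequence of [SBT17]. The cutoffs allow us to tolerate additive errors in the unitary products.

## 4 Derandomized tail bounds

Section 4.1 proves the master bound. Section 4.2 deduces the Hoeffding, Bernstein, and Rademacher series bounds. Section 4.3 gives two applications to sampling. Section 4.4 shows that the seed length is nearly optimal.

### 4.1 Master tail bound

**Theorem 4.1** (Derandomized master bound, formal version of Theorem 1.2)**.** *Let $n,m,d\ge1$ and $0<\delta\le1/16$. There is an explicit generator of $x\in\Sigma_m^n$ with seed length $m+O(L\log^2L)$ such that the following holds. Let $H_j:\Sigma_m\to\mathbb H_d$ satisfy $\mathbb E[H_j]=0$, and set $C_j:=\log\mathbb E[e^{H_j}]$ and $C:=\sum_jC_j$. Suppose that*

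$$\max_{j,y}\|H_j(y)\|\le L^{10},\qquad\|C+\sum_{j=1}^n\mathbb E[H_j^2]\|\le L^{10}.\tag{3}$$

*Then, for every $t\ge0$,*

$$\Pr[\lambda_{\max}(\sum_{j=1}^nH_j(x_j))\ge t]\le e^{-t}\,\mathrm{tr}[e^C]+\delta.$$

*Proof.* Let $L_1:=cL$, where $c$ is a sufficiently large absolute integer. By Theorem 5.1, there is an explicit ordered generator $(x,\pi)$ of the stated seed length that $2^{-L_1}$-fools mass $L_1^{14}$ in dimension $d^2$. We output $x$. The permutation is used only in the analysis.

Centering gives $\mathbb E[e^{H_j}]\succeq I$, so $C_j\succeq0$. Set

$$\tau:=3nL^{10},\qquad R:=\tau+2L_1,\qquad B:=4R/\delta.$$

We may assume $t\le\tau$, since otherwise the event is empty. Apply Lemma 3.1 to

$$W(z):=e^{zC}\prod_{j=1}^n(e^{-zC_{\pi(j)}}e^{zH_{\pi(j)}(x_{\pi(j)})}),$$

whose exponents sum to $\sum_jH_j(x_j)$. Define

$$Y:=\int_{-\infty}^R\min\{e^{s-t},B\}\|\Psi(s)\|_2^2\,\mathrm ds.$$

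By Lemma 3.1(c), the event in the theorem implies $Y\ge1-\delta/2$.

Let $W^\circ,\Psi^\circ,Y^\circ$ be the same objects, with the same $\pi$, when $x$ is replaced by an independent uniform string. For $\mathrm{Re}\,z=1/2$, we have

$$e^{-zC_j}\,\mathbb E[e^{zH_j}e^{\bar zH_j}]\,e^{-\bar zC_j}=e^{-zC_j}e^{C_j}e^{-\bar zC_j}=I.$$

Integrating out the factors from last to first gives $\mathbb E[\|W^\circ(z)\|_2^2]=\mathrm{tr}[e^C]$. Hence Lemma 3.1(a) yields

$$\mathbb E[Y^\circ]\le e^{-t}\,\mathrm{tr}[e^C].\tag{4}$$

It remains to compare $\mathbb E[Y]$ with $\mathbb E[Y^\circ]$. With $\Omega:=\sum_{a=1}^de_a\otimes e_a$, we have

$$\mathrm{tr}[W(i\xi)W(i\xi')^*]=\Omega^*(W(i\xi)\otimes\overline{W(i\xi')})\Omega.\tag{5}$$

Up to a fixed unitary on the left, this tensor product is the product, in the order $\pi$, of the program $U_j(y):=e^{-iK_j'}e^{iK_j(y)}$, where

$$K_j(y):=\xi H_j(y)\otimes I-\xi'I\otimes\overline{H_j(y)},\qquad K_j':=\xi C_j\otimes I-\xi'I\otimes\overline{C_j}.$$

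Suppose that $|\xi|,|\xi'|\le L_1$. Since $\mathbb E[K_j]=0$ and $|e^{ia}-1-ia|\le a^2/2$, the matrix $\mathbb E[e^{iK_j}]$ is dominated by

$$\tfrac12\mathbb E[K_j^2]\preceq L_1^2(\mathbb E[H_j^2]\otimes I+I\otimes\overline{\mathbb E[H_j^2]}).$$

Since $|e^{ia}-1|\le|a|$, the matrix $e^{-iK_j'}$ is dominated by $L_1(C_j\otimes I+I\otimes\overline{C_j})$. By Lemma 2.4(d) and Eq. (3), the program has mass at most $8L_1^2L^{10}\le L_1^{14}$.

Thus, for $|\xi|,|\xi'|\le L_1$, replacing $W$ by $W^\circ$ changes the expectation of Eq. (5) by at most $d2^{-L_1}$. For all other pairs, the change is at most $2d$.

Put $\Phi(s):=\Psi(s)-\Psi(R)$, and define $\Phi^\circ$ likewise. Writing $\|\Phi(s)\|_2^2$ as a double integral by Lemma 3.1(b), we obtain

$$|\mathbb E[\|\Phi(s)\|_2^2]-\mathbb E[\|\Phi^\circ(s)\|_2^2]|\le d(R-s)^2(2^{-L_1}+4e^{-2L_1}).$$

Lemma 3.1 also gives $\|\Phi(s)\|\le R-s$ and $\|\Psi(R)\|\le e^{-L_1}/2$. So $\|\Psi(s)\|_2^2$ and $\|\Phi(s)\|_2^2$ differ by at most $d(1+R-s)e^{-L_1}$, and the same holds for the uniform string. Therefore

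$$\begin{aligned}|\mathbb E[Y]-\mathbb E[Y^\circ]|&\le7d2^{-L_1}B\int_{-\infty}^R\min\{e^s,1\}(1+R-s)^2\,\mathrm ds\\&=O(dR^4\delta^{-1}2^{-L_1})\\&\le\delta/2.\end{aligned}$$

The first step uses $t\ge0$ and $B\ge1$, the second uses the definition of $B$, and the third holds when $c$ is large enough.

If $p$ is the probability in the theorem, then Eq. (4) gives $p(1-\delta/2)\le\mathbb E[Y]\le e^{-t}\mathrm{tr}[e^C]+\delta/2$. The claim follows because $p\le1$. □

### 4.2 Hoeffding and Bernstein bounds

For $y\in\Sigma_m$, let $\chi(y)\in\{-1,1\}$ be the sign encoded by its first bit.

**Theorem 4.2** (Derandomized matrix Hoeffding and Bernstein bounds, formal version of Theorem 1.1)**.** *Let $x$ be the output of the generator in Theorem 4.1 with error parameter $\delta/2$. Let $F_j:\Sigma_m\to\mathbb H_d$ be centered. Then, for every $t\ge0$,*

$$\Pr[\lambda_{\max}(\sum_{j=1}^nF_j(x_j))\ge t]\le de^{-\psi(t)}+\delta$$

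*in each of the following cases, where $\mathcal R,\mathcal M,v>0$.*

*(a) We have $a_jI\preceq F_j\preceq b_jI$ and $\sum_j(b_j-a_j)^2\le\mathcal R$, and $\psi(t):=2t^2/\mathcal R$.*

*(b) We have $\|F_j\|\le\mathcal M$ and $\|\sum_j\mathbb E[F_j^2]\|\le v$, and $\psi(t):=(t^2/2)/(v+\mathcal Mt/3)$.*

*(c) We have $F_j(y)=\chi(y)A_j$ and $\|\sum_jA_j^2\|\le v$, and $\psi(t):=t^2/(2v)$.*

*Proof.* Define $t_0$ by $\psi(t_0)=\log(2d/\delta)$. It suffices to prove the bound $de^{-\psi(t)}+\delta/2$ for $0<t\le t_0$. Indeed, this bound equals $\delta$ at $t_0$, and the probability is nonincreasing in $t$.

Set $\theta:=2\psi(t)/t$ and $H_j:=\theta F_j$. In the three cases, the standard moment-generating-function estimates [Tro12] give, respectively,

$$C_j\preceq\frac{\theta^2(b_j-a_j)^2}8I,\qquad C_j\preceq\frac{\theta^2/2}{1-\mathcal M\theta/3}\mathbb E[F_j^2],\qquad C_j\preceq\frac{\theta^2}2A_j^2.$$

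Substituting $\theta$ shows that $C\preceq\psi(t)I$ in each case.

In case (a), we have $\sum_j\max_y\|H_j(y)\|^2\le\theta^2\mathcal R=8\psi(t)$. In cases (b) and (c), we have $\|\sum_j\mathbb E[H_j^2]\|\le\theta^2v\le2\psi(t)$. Moreover, $\|H_j\|\le3$ in case (b), and $\|H_j\|^2\le2\psi(t)$ in case (c). Since $\psi(t)\le L+1$, Eq. (3) holds. Theorem 4.1 at the threshold $\theta t=2\psi(t)$ gives the claim. □

### 4.3 Oblivious sampling

**Corollary 4.3** (Matrix sampler, formal version of Corollary 1.3)**.** *Let $0<\epsilon\le1$ and $n:=\lceil(2+4\epsilon/3)\epsilon^{-2}\log(4d/\delta)\rceil$, so that $L=O(\log(d/(\epsilon\delta)))$. There is an explicit generator with seed length $m+O(L\log^2L)$ such that all functions $f_j:\Sigma_m\to\mathbb C^{d\times d}$ with $\|f_j\|\le1$ satisfy*

$$\Pr[\|\frac1n\sum_{j=1}^n(f_j(x_j)-\mathbb E[f_j])\|\ge\epsilon]\le\delta.$$

*Proof.* Let $F_j$ be the Hermitian dilation of $f_j-\mathbb E[f_j]$. Then $\|F_j\|\le2$ and $\mathbb E[F_j^2]\preceq I$. Apply Theorem 4.2(b) with dimension $2d$, error $\delta/2$, $v=n$, and $t=n\epsilon$. □

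The next statement uses the matrix variance. It covers sampling by effective resistances or leverage scores.

**Corollary 4.4** (Sampling a decomposition of the identity)**.** *Let $0<\epsilon\le1$, and let $A_j\succeq0$ satisfy $\sum_jA_j=I$ in dimension $d$. Let $p_j\in(0,1]$ be multiples of $2^{-m}$ with $p_j\ge\min\{1,3\epsilon^{-2}\log(d/\delta)\|A_j\|\}$. Take $x$ from Theorem 4.2, read its symbols as integers, and put $S:=\{j:x_j<2^mp_j\}$. Then $\|\sum_{j\in S}A_j/p_j-I\|\le\epsilon$ with probability at least $1-4\delta$.*

*Proof.* Put $F_j:=(\mathbf 1[j\in S]/p_j-1)A_j$ and $\mathcal M:=\epsilon^2/(3\log(d/\delta))$. Then $\|F_j\|\le\mathcal M$ and $\mathbb E[F_j^2]\preceq\mathcal MA_j$. Apply Theorem 4.2(b) to $F_j$ and to $-F_j$, with $v=\mathcal M$ and $t=\epsilon$. □

### 4.4 Diagonal obstruction

**Proposition 4.5** (Seed length lower bound)**.** *Let $0<\delta\le1/16$ and $n\ge2\log(d/\delta)$. Every generator satisfying Theorem 4.2(a) has seed length*

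$$r\ge\max\{m+\log_2(d/\delta)-2,\ \log_2n-\log_2(8\log(16d))\}.$$

*In particular, $r=\Omega(m+L)$.*

*Proof.* Choose $d$ sets of at most $2^{m-1}$ seeds each, whose union has size $\min\{2^r,d2^{m-1}\}$. Let $F_j$ be diagonal. Take its $a$-th entry to be a balanced sign function that equals $1$ on the $j$-th output of every seed in the $a$-th set. On the union, the largest eigenvalue of the sum is $n$. Hence

$$\min\{1,d2^{m-1-r}\}\le de^{-n/2}+\delta\le2\delta,$$

which gives the first bound.

For the second bound, let $\chi_s:=(\chi(x_j))_{j\le n}$ be the sign vector produced by the seed $s$. Put $w:=\sum_s\sigma_s\chi_s$, with independent uniform signs $\sigma_s$. Then $\mathbb E[\|w\|^2]=2^rn$. For each $s$, conditioning on the other signs shows that $|\langle w,\chi_s\rangle|\ge n$ with probability at least $1/2$.

By Markov's inequality and averaging, some $w$ satisfies $\|w\|^2\le4\cdot2^rn$ and $|\langle w,\chi_s\rangle|\ge n$ for at least a quarter of the seeds. Replacing $w$ by $-w$ if needed and taking $F_j(y):=w_j\chi(y)I$, we obtain $1/8\le d\exp(-n/(8\cdot2^r))+1/16$. This gives the second bound. □

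## 5 Ordered generator

Section 5.1 assembles the generator. Section 5.2 provides the base case and the alphabet reduction. Section 5.3 proves the length reduction, which is the only step that changes the order.

### 5.1 Fooling programs of small mass

**Theorem 5.1** (Ordered generator)**.** *Let $L\ge4$ be any integer, and let $n,D\le2^L$. For every $m$, there is an explicit ordered generator of length $n$ over $\Sigma_m$, with seed length $m+O(L\log^2L)$, that $2^{-L}$-fools mass $L^{14}$ in dimension $D$.*

*Proof.* We may assume that $L$ exceeds an absolute constant. We may also pad symbols with unused bits and programs with identity factors. Put $n_t:=2^{2^t}$. After padding, $m$ is even and $n=n_J\le2^{2L}$, so $J=O(\log L)$.

Let $t_0$ be the least integer with $2^{t_0}\ge c_0\log^2L$, for a constant $c_0$ chosen below. If $J\le t_0$, Lemma 5.2 proves the theorem. Otherwise, we perform the following reductions.

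1. Apply Lemma 5.3(a) with $\lambda=2^{-7L}$. This costs $m$ bits and leaves symbols of $O(L)$ bits.

2. For $t=J,J-1,\ldots,t_0+1$, start with length $n_t$ and symbols of $O(L)$ bits.
   - Pad the symbol length to a power of two that is at least $2^{t+3}$, and halve it until it equals $2^{t+3}$. To pass from $2m'$ to $m'$ bits, use Lemma 5.3(b) with $k=\lceil20L/m'\rceil$. Each halving costs $4km'=O(L)$ bits.
   - Apply Lemma 5.4 with $k=\lceil80L/2^t\rceil$. The hash function costs $2k\cdot2^t=O(L)$ bits. The new length is $n_{t-1}$, and the new symbols have $2k\cdot2^{t+3}=O(L)$ bits.

3. Apply Lemma 5.2 at length $n_{t_0}$ with error $2^{-4L}$. This costs $O(L\log^2L)$ bits.

There are $O(\log^2L)$ alphabet reductions, each of which adds one to the mass. There are $O(\log L)$ length reductions, each of which multiplies the mass by $L^{O(1)}$. Hence every mass that occurs is at most $V_*:=2^{c_1\log^2L}$, where $c_1$ does not depend on $c_0$.

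Choose $c_0$ so large that $36\cdot2^tV_*\le n_t^{1/4}$ and $42L\le n_t$ for all $t\ge t_0$. The hypotheses of Lemmas 5.3 and 5.4 then hold throughout. By our choices of $\lambda$ and $k$, every step adds error at most $2^{-4L}$. The total error is at most $2^{-L}$, and the total seed length is $m+O(L\log^2L)$.

To compute one output symbol, follow its index through the hash functions, evaluate the base generator at the resulting index, and apply the symbol maps in reverse order. This takes time polynomial in $m$ and $L$. □

### 5.2 Base generator and alphabet reduction

The base case is the generator of Impagliazzo, Nisan, and Wigderson [INW94]. We include its short analysis for contractions.

**Lemma 5.2** (Base generator)**.** *Let $n\ge2$ be a power of two, let $m$ be even, and let $0<\epsilon<1$. There is an explicit ordered generator with seed length $m+O(\log n\log(n/\epsilon))$ that $\epsilon$-fools every mass in every dimension.*

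*Proof.* Take $\pi$ to be the identity. Set $G_0(s):=s$ and $G_{t+1}(s,e):=(G_t(s),G_t(\Gamma(s,e)))$, using expanders with $\lambda=\epsilon/n$. For contraction-valued functions $P$ and $Q$,

$$\|\mathbb E[P(s)Q(\Gamma(s,e))]-\mathbb E[P]\mathbb E[Q]\|\le\lambda.$$

This follows by applying Lemma 2.1(b) to the vector-valued functions $P^*u$ and $Qw$, for unit vectors $u,w$. The errors therefore satisfy $\epsilon_0=0$ and $\epsilon_{t+1}\le2\epsilon_t+\lambda$, so the final error is at most $n\lambda$. □

**Lemma 5.3** (Alphabet reduction)**.** *Suppose that $(z,\pi)$ has length $n$ over $\Sigma_{m'}$ and $\epsilon$-fools mass $V+1$ in dimension $D$. Let $T:[n]\times\Sigma_{m'}\to\Sigma_m$ be a random table independent of $(z,\pi)$, and set $x_j:=T(j,z_j)$. Then $(x,\pi)$ fools mass $V$ with error $\epsilon+3\eta$ in each of the following cases.*

*(a) We have $T(j,a)=\Gamma(s,a)$ for a uniform vertex $s$ of the graph in Lemma 2.1(b), and $\eta:=n\lambda\sqrt D$.*

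*(b) The values of $T$ are $2k$-wise independent and uniform, $2k\le n$, $2^{m'}\ge n^8$, and $\eta:=\sqrt D\,2^{-km'/4}$.*

*Proof.* Fix a program of mass at most $V$. Put $q:=2^{m'}$ and

$$\Delta_j:=\frac1q\sum_{a\in\Sigma_{m'}}(U_j(T(j,a))-\widehat U_j).$$

With $k:=1$ in case (a), we claim that

$$\mathbb E[(\sum_j\|\Delta_j\|)^k]\le\eta.\tag{6}$$

In case (a), this follows from $\mathbb E[\|\Delta_j\|_2^2]\le\lambda^2D$.

In case (b), expand $\mathrm{tr}[(\Delta_j^*\Delta_j)^k]$. A term has mean zero if some symbol $a$ occurs exactly once in it, and at most $q^kk^{2k}$ terms remain. Thus $\mathbb E[\|\Delta_j\|^{2k}]\le D(4k^2/q)^k$. By Minkowski's inequality, the left side of Eq. (6) is at most $\sqrt D(4k^2n^2/q)^{k/2}\le\eta$.

Given $T$, the program $U_j(T(j,\cdot))$ has means $\widehat U_j+\Delta_j$, which are dominated by $A_j+\|\Delta_j\|I$. By Eq. (6), its mass is at most $V+1$ except with probability $\eta$. Hence the expected product under $(x,\pi)$ is within $\epsilon+2\eta$ of

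$$\mathbb E[\prod_j(\widehat U_{\pi(j)}+\Delta_{\pi(j)})].$$

Fix $\pi$ and expand this product from the left, stopping once $k$ factors $\Delta_j$ have been selected. The term with no such factor is $\prod_j\widehat U_{\pi(j)}$. Terms with between $1$ and $k-1$ such factors have mean zero. There is one stopped term for each set $S$ of $k$ indices. Its norm is at most $\prod_{j\in S}\|\Delta_j\|$, since all its other factors are contractions. By Eq. (6), the stopped terms contribute at most $\eta$. □

### 5.3 Length reduction

**Lemma 5.4** (Length reduction)**.** *Let $n\ge4$ be a power of four, and let $V\ge1$ satisfy $36V\log_2n\le n^{1/4}$. Let $h:[n]\to[\sqrt n]$ be a random function with $2k$-wise independent uniform values. Let $g_a:[n]\to\Sigma_m$ have $2k$-wise independent uniform values when $a\in\Sigma_{m'}$ is uniform. Suppose that $(y,\pi')$ is independent of $h$, has length $\sqrt n$ over $\Sigma_{m'}$, and $\epsilon$-fools mass $3000k^4V$ in dimension $D$.*

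*Set $x_j:=g_{y_{h(j)}}(j)$. Let $\pi$ list the buckets $S_b:=h^{-1}(b)$ in the order $\pi'$, with each bucket in increasing order. Then $(x,\pi)$ fools mass $V$ with error $\epsilon+26\sqrt D\,n^{2-k/8}$.*

*Proof.* Fix a program of mass at most $V$. By Lemma 2.4(c), we may choose dominating matrices with $A_j\preceq3I$ and $\|\sum_jA_j\|\le3V$. Given $h$, the merged program is

$$W_b(a):=\prod_{j\in S_b}U_j(g_a(j)).$$

We show that its means are nearly correct and that its mass is small.

For $\gamma\in[0,1]$, define the damped factors and their products by

$$Q_j(\gamma):=(1-\gamma)\widehat U_j+\gamma(I-A_j/3),\qquad G_b(\gamma):=\prod_{j\in S_b}Q_j(\gamma).$$

Each $Q_j(\gamma)$ is a contraction dominated by $A_j$. Convexity of the squared norm gives

$$\|Q_j(\gamma)u\|^2\le\|u\|^2-\frac\gamma3\|u\|_{A_j}^2.\tag{7}$$

Define the truncated product

$$P_b(\gamma):=\sum_{S\subseteq S_b,\ |S|<k}\ \prod_{j\in S}(Q_j(\gamma)-I).$$

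It is a polynomial in $\gamma$ of degree less than $k$.

Apply Lemma 6.2 to the factors that equal $Q_j(\gamma)$ when $h(j)=b$ and equal $I$ otherwise. Their means are dominated by $A_j/\sqrt n$. We may therefore take $\eta=3V/\sqrt n$ and $\Lambda=\log_2n$, for which $12\Lambda\eta\le n^{-1/4}$. This gives

$$\mathbb E_h[\|G_b(\gamma)-P_b(\gamma)\|]\le\kappa:=2n\sqrt{2D}\,n^{-k/8}.$$

Apply the same lemma with $U_j(g_a(j))$ in place of $Q_j(\gamma)$, for an independent uniform $a$. Given $h$, the truncated product now has mean $P_b(0)$. Jensen's inequality gives $\mathbb E_h[\|\widehat W_b-P_b(0)\|]\le\kappa$. Consequently, the errors

$$\rho_b:=\|\widehat W_b-P_b(0)\|+\|G_b(0)-P_b(0)\|+\int_0^1\|G_b(\gamma)-P_b(\gamma)\|\,\mathrm d\gamma$$

satisfy

$$\mathbb E_h[\sum_b\rho_b]\le3\sqrt n\,\kappa.\tag{8}$$

We next bound the mass. Fix $h$, $b$, and a unit vector $u$. Put $A^{(b)}:=\sum_{j\in S_b}A_j$ and

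$$f(\gamma):=\gamma\,u^*(P_b(\gamma)-I)u.$$

By Eq. (7) and Lemma 6.3, the matrix $G_b(\gamma)$ is dominated by $(61/\gamma)A^{(b)}$ for $\gamma>0$. Hence

$$|f(\gamma)|\le61\,u^*A^{(b)}u+\|G_b(\gamma)-P_b(\gamma)\|.$$

The polynomial $f$ has degree at most $k$, so

$$|u^*(P_b(0)-I)u|=|f'(0)|\le2k^2\max_{[0,1]}|f|\le16k^4\int_0^1|f(\gamma)|\,\mathrm d\gamma.$$

The second step is Lemma 2.1(c). The third step holds because, by the same lemma, $|f|$ is at least half its maximum on an interval of length $1/(4k^2)$.

It follows that $\widehat W_b$ is dominated by $976k^4A^{(b)}+16k^4\rho_bI$. Whenever $\sum_b\rho_b\le1$, the merged program therefore has mass at most $2928k^4V+16k^4\le3000k^4V$. By Eq. (8), this condition fails with probability at most $3\sqrt n\,\kappa$.

Finally, the definition of $\pi$ gives

$$\prod_jU_{\pi(j)}(x_{\pi(j)})=\prod_bW_{\pi'(b)}(y_{\pi'(b)}),\qquad\prod_j\widehat U_{\pi(j)}=\prod_bG_{\pi'(b)}(0).$$

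The expectation of the first product is within $\epsilon+6\sqrt n\,\kappa$ of $\mathbb E[\prod_b\widehat W_{\pi'(b)}]$. Since all factors are contractions, replacing each $\widehat W_b$ by $G_b(0)$ changes the product by at most $\sum_b\rho_b$. The total error is at most $\epsilon+9\sqrt n\,\kappa$, which proves the lemma. □

## 6 Product estimates

Section 6.1 shows that a product of very small mass is close to its low-degree part. Section 6.2 shows that damping prevents the mass from growing too much under multiplication.

### 6.1 Truncation estimate

The first lemma uses the usual dyadic decomposition of the triangular projection; compare [KP70].

**Lemma 6.1** (Ordered products)**.** *Let $\Lambda\ge1$ be an integer and $n\le2^\Lambda$. Let $\mathcal L_1,\ldots,\mathcal L_n$ be linear operators on a normed space such that $\|\sum_jc_j\mathcal L_j\|\le1/(2\Lambda)$ for all $c\in\{-1,0,1\}^n$. Then $\|\prod_j(\mathrm{id}+\mathcal L_j)\|\le2$.*

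*Proof.* Encode the indices by $\Lambda$-bit strings in increasing order, and give every prefix an independent uniform sign. For $1\le\nu\le\Lambda$, let $a_\nu(j)$ be the sign of the first $\nu-1$ bits of $j$ if its $\nu$-th bit is $0$, and let it be zero otherwise. Define $b_\nu(j)$ in the same way with the bit $1$. Then

$$\mathbf 1[j<j']=\sum_{\nu=1}^\Lambda\mathbb E[a_\nu(j)b_\nu(j')].$$

Use an independent copy of this identity for each of the $p-1$ comparisons in $\sum_{j_1<\cdots<j_p}\mathcal L_{j_1}\cdots\mathcal L_{j_p}$. The result is a sum of $\Lambda^{p-1}$ expectations of products of $p$ operators of the form $\sum_jc_j\mathcal L_j$. Its norm is at most $\Lambda^{p-1}(2\Lambda)^{-p}\le2^{-p}$. Summing over $p$ proves the lemma. □

**Lemma 6.2** (Truncation estimate)**.** *Let $\Lambda\ge1$ be an integer and $n\le2^\Lambda$. Let $M_1,\ldots,M_n$ be $2k$-wise independent random $D\times D$ contractions. Suppose that $\mathbb E[M_j]$ is dominated by $A_j$, where $\|\sum_jA_j\|\le\eta$ and $0<12\Lambda\eta\le1$. Then*

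$$\mathbb E[\|\prod_{j=1}^nM_j-\sum_{|S|<k}\prod_{j\in S}(M_j-I)\|]\le2n\sqrt{2D}\,(12\Lambda\eta)^{k/2}.$$

*Proof.* Put $Z_j:=M_j-I$ and $E_p:=\sum_{S\subseteq[p],\,|S|=k}\prod_{j\in S}Z_j$. Group the omitted terms by their $k$-th smallest index. The difference in the statement then equals

$$\sum_{p=1}^n(E_p-E_{p-1})M_{p+1}\cdots M_n.$$

It therefore suffices to show that $\mathbb E[\|E_p\|_2^2]\le2D(12\Lambda\eta)^k$. This expectation depends only on the $2k$-wise marginals, so we may assume full independence.

Let $\omega\in\mathbb C$ have modulus $\rho:=(12\Lambda\eta)^{-1/2}\ge1$. On matrices with the Frobenius norm, define

$$\mathcal L_j(Y):=\omega\mathbb E[Z_j]Y+\bar\omega Y\mathbb E[Z_j]^*+\rho^2\mathbb E[Z_jYZ_j^*].$$

Let $c\in\{-1,0,1\}^n$. Lemma 2.4(a) and Cauchy–Schwarz give $\|\sum_jc_j\mathbb E[Z_j]\|\le2\eta$. Moreover,

$$\begin{aligned}|\sum_jc_j\mathbb E[\mathrm{tr}[X^*Z_jYZ_j^*]]|&\le(\sum_j\mathbb E[\|XZ_j\|_2^2])^{1/2}(\sum_j\mathbb E[\|Z_jY\|_2^2])^{1/2}\\&\le2\eta\|X\|_2\|Y\|_2,\end{aligned}$$

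where the first step is Cauchy–Schwarz and the second is Lemma 2.4(b). Thus $\|\sum_jc_j\mathcal L_j\|\le4\rho\eta+2\rho^2\eta\le1/(2\Lambda)$.

Independence and Lemma 6.1 now give

$$\mathbb E[\|\prod_{j=1}^p(I+\omega Z_j)\|_2^2]=\mathrm{tr}[(\mathrm{id}+\mathcal L_1)\cdots(\mathrm{id}+\mathcal L_p)(I)]\le2D.$$

The coefficient of $\omega^k$ in the product on the left is $E_p$. Parseval's identity on the circle $|\omega|=\rho$ yields $\rho^{2k}\mathbb E[\|E_p\|_2^2]\le2D$, as required. □

### 6.2 Damped products

The last estimate is in the spirit of the quantum union bound for sequential projections [Gao15].

**Lemma 6.3** (Damped products)**.** *Let $0<\gamma\le1$. Suppose that each $Q_j$ is dominated by $A_j$ and satisfies $\|Q_jw\|^2\le\|w\|^2-(\gamma/3)\|w\|_{A_j}^2$ for all $w$. Then the product of $Q_1,\ldots,Q_n$, in any order, is dominated by $(61/\gamma)\sum_jA_j$.*

*Proof.* After relabeling, the product is $Q_n\cdots Q_1$. Fix $u$, and put $e_j:=Q_j\cdots Q_1u-u$ and $e_0:=0$. Define

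$$a_j:=\|u\|_{A_j},\qquad b_j:=\|e_{j-1}\|_{A_j},\qquad a:=(\sum_ja_j^2)^{1/2},\qquad b:=(\sum_jb_j^2)^{1/2}.$$

We have $e_j=Q_je_{j-1}+(Q_j-I)u$. Write $Q_je_{j-1}=e_{j-1}+(Q_j-I)e_{j-1}$. Parts (a) and (b) of Lemma 2.4 then give $|\langle Q_je_{j-1},(Q_j-I)u\rangle|\le4a_jb_j$. Hence

$$\|e_j\|^2\le\|e_{j-1}\|^2-\frac\gamma3b_j^2+8a_jb_j+2a_j^2.$$

Summing over $j$ yields $(\gamma/3)b^2\le8ab+2a^2$, which implies $b\le30a/\gamma$. Finally,

$$|u^*e_n|=|\sum_{j=1}^nu^*(Q_j-I)(u+e_{j-1})|\le a^2+2ab\le\frac{61}\gamma a^2.$$

The first step telescopes, the second uses domination and Lemma 2.4(a), and the third uses the bound on $b$. □
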